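\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ccra}{\textsc{Min-CCRA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W}[1]}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}

\title{Controlling Single Delegations for a Separated Candidate:\\
Factor Two Is Optimal unless $\FPT=\Wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
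An external agent can rig a liquid-democracy election by paying to redirect delegations. We ask how much this agent must overpay if it has only polynomial time. We consider approval elections with single delegations in which the preferred candidate is \emph{separated}: some ballot approves this candidate, and none approves it together with a rival. For these elections the answer is a factor of exactly two, assuming $\FPT\neq\Wone$. We give a polynomial-time $2$-approximation for arbitrary costs, and we show that every smaller constant factor is $\Wone$-hard, even for unit costs. The reduction is built from regenerating codes. In contrast, the same elections admit an approximation scheme that runs in quasi-polynomial time and is fixed-parameter tractable in the ballot size. Without separation, no constant factor is achievable in polynomial time unless $\mathsf{P}=\NP$.
\end{abstract}

\section{Introduction}

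Liquid democracy lets each participant either fill in a ballot or entrust the decision to somebody else, who may pass it on in turn. A single delegation can therefore carry many votes. This makes delegations an attractive target for an outsider who wants a particular candidate to win.

Alouf-Heffetz, Inamdar, Jain, More, and Talmon~\cite{AIJMT} modelled this threat by a controller who pays to redirect arcs of the delegation graph. They proved that finding a cheapest successful attack is $\NP$-hard, even if each voter has at most one delegate and each ballot approves at most three candidates. They also isolated the setting in which the preferred candidate appears on ballots only by itself, which we call \emph{separated}. Their hard instances belong to this setting. For its single-delegation case they gave an approximation scheme whose running time is exponential in the number of active voters, or doubly exponential in the number of candidates.

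Hardness of exact optimization offers little protection against a controller who is willing to pay somewhat more. We therefore ask: \emph{in the separated, single-delegation setting, by what factor must a polynomial-time controller overpay?}

There is a reason to guess two. A captured vote always adds a point to the preferred candidate, and it may also remove a point from a given rival. So a well-chosen vote is worth at most twice as much as an arbitrary one. We turn this observation into a polynomial-time $2$-approximation for arbitrary costs and delegation trees (Theorem~\ref{thm:two}).

There is also a reason to guess that the overpayment can be made negligible. For every fixed $\eps>0$, we give a $(1+\eps)$-approximation that runs in time $N^{O(\log N)}$ on inputs of length $N$. If ballots approve at most $d$ candidates, the same algorithm runs in time $2^{O(d\log 2d)}N^{O(1)}$, however many candidates and active voters there are (Theorem~\ref{thm:scheme}). In particular, no constant factor above one is $\NP$-hard unless $\NP$ has quasi-polynomial algorithms.

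Our main result is that the first guess is nevertheless correct. Unless $\FPT=\Wone$, no polynomial-time algorithm achieves a factor of $2-\eps$, even with unit costs and delegation paths of length one (Theorem~\ref{thm:hard}). The proof is a self-contained reduction from \textsc{Clique} that uses neither the PCP theorem nor an exponential-time hypothesis. Under the same assumption, it also shows that two is the best factor for classical unit-price bribery in approval voting with ties allowed (Corollary~\ref{cor:bribery}). Finally, two simple reductions show that our constant-factor guarantees cannot be extended to non-separated elections unless $\mathsf{P}=\NP$ (Theorem~\ref{thm:boundary}).

\section{Related Work}

The closest work is~\cite{AIJMT}, from which we take the model, the separated setting, and a dynamic program for a single delegation tree. With $t$ active voters and $m$ candidates, the scheme given there takes time $(t/\eps)^{O(t)}N^{O(1)}$, where one may assume $t\le 2^m$. We know of no earlier polynomial-time constant-factor approximation for this setting, and of no earlier constant-factor lower bound. Later work on control in liquid democracy~\cite{AJLP} concerns the voting power of a designated voter.

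Without delegations, approval bribery is $\NP$-complete~\cite{FHH}, and approval control by adding or deleting voters is Log-APX-complete~\cite{BCLN}. Keller, Hassidim, and Hazon~\cite{KHH} obtain cost $\OPT+\tilde O(\sqrt{\OPT})$ for bribery under a broad family of scoring rules, for constant weights and prices. For shift bribery under scoring rules, a $2$-approximation~\cite{EF} was later improved to a polynomial-time approximation scheme~\cite{FMS}. Our lower bound excludes such an improvement here.

Approximating parameterized \textsc{Set Cover} is known to be $\Wone$-hard~\cite{CL,KLM,Lin}, and the idea of creating a gap by checking short messages about parts of a witness appears in~\cite{KLM}. These results do not suffice for us: in the natural reduction from covering with $k$ sets, any $k+1$ captured votes win the election. We need a solution that covers each element with \emph{almost all} of its sets. We obtain it from regenerating codes~\cite{DGWWR}, which were invented for repairing failed storage nodes. Our code is a variant of a construction of Ye and Barg~\cite{YB}, and we borrow their method of repair by summing along lines of a grid.

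Our algorithms use three classical tools: the convex-hull greedy method for multiple-choice knapsack~\cite{SZ}, guessing expensive items before solving a linear program~\cite{FC}, and derandomization by conditional expectations~\cite{Rag}.

\section{Approximate Control by Redirecting Arcs}

We state the model and then rewrite it as a covering problem.

\subsection{Formal Model}

We use the single-delegation case of the model of~\cite{AIJMT} throughout. An instance has the following parts.
\begin{itemize}
\item There are $m\ge2$ candidates. One is the \emph{preferred candidate} $c^\star$, and the others are \emph{rivals}.
\item There are $n$ voters, who form an acyclic \emph{delegation graph} of out-degree at most one. The $t$ voters of out-degree zero are \emph{active}, and the others are \emph{passive}. The graph thus consists of trees $T_1,\dots,T_t$ rooted at the active voters.
\item The root of $T_i$ has a ballot $S_i$, a set of at most $d$ candidates. All voters of $T_i$, including the root, approve exactly $S_i$. The \emph{score} of a candidate is the number of voters who approve it.
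\item Each arc $(u,v)$ has a non-negative integer cost, for which the controller may replace it by an arc $(u,v')$. The final graph must be acyclic.
\end{itemize}

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
\textsc{Minimum Constructive Control by Redirecting Arcs} (\ccra)\\
\textbf{Input:} An instance as above, of encoding length $N$.\\
\textbf{Task:} Find redirections of least total cost after which $c^\star$ has a strictly higher score than every rival.
\end{tcolorbox}

We denote the least cost by $\OPT$, with $\OPT=\infty$ if there is no solution. An active voter with ballot $\{c^\star\}$ is \emph{loyal}. An instance is \emph{separated} if it has a loyal voter and no ballot contains both $c^\star$ and a rival. Up to merging the loyal voters, this is the setting of \cite[Theorem~6]{AIJMT}.

\begin{example}
A loyal voter has two delegators. Three other active voters have ballots $\{a,b\}$, $\{a\}$, and $\{b\}$, and one delegator each, with arcs of costs $3$, $1$, and $1$. Both rivals have score $4$, and $c^\star$ has score $3$. Redirecting the arc of cost $3$ to the loyal voter gains two points against each rival and wins. A single arc of cost $1$ gains only one point against one of the rivals, which leaves a tie. The two cheap arcs together win, so $\OPT=2$.
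\end{example}

Table~\ref{tab:results} lists our results.

\begin{table}[ht]
\centering\footnotesize
\caption{Approximability of \ccra\ (single delegations), for fixed $\eps>0$. The hardness results hold for unit costs, and the algorithms allow arbitrary costs.}
\label{tab:results}
\medskip
\begin{tabular}{l|l|l|l}
\hline
Instances & Running time & Achievable factor & Hard factor\\
\hline
separated & polynomial & $2$ (Thm~\ref{thm:two}) & $2-\eps$, $\Wone$-hard (Thm~\ref{thm:hard})\\
separated & $N^{O(\log N)}$ & $1+\eps$ (Cor~\ref{cor:scheme}) & \\
separated & $2^{O(d\log 2d)}N^{O(1)}$ & $1+\eps$ (Cor~\ref{cor:scheme}) & \\
with a loyal voter & polynomial & $O(\log(nm))$ (Rem~\ref{rem:log}) & $(1-\eps)\ln m$, $\NP$-hard (Thm~\ref{thm:boundary})\\
all & polynomial & & $n^{1-\eps}$, $\NP$-hard (Thm~\ref{thm:boundary})\\
\hline
\end{tabular}
\end{table}

\subsection{Control as a Covering Problem}

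For $0\le s<|V(T_i)|$, let $A_i(s)$ be the least cost of a set of arcs whose deletion cuts at least $s$ voters of $T_i$ off from the root. These values, and arc sets attaining them, are computable in polynomial time \cite[Lemma~1]{AIJMT}. For a vector $x$, put $A(x)=\sum_iA_i(x_i)$. For a rival $r$, put
\[
D_r=\score(r)-\score(c^\star)+1,\qquad
b_{ri}=\mathbf 1[c^\star\notin S_i]+\mathbf 1[r\in S_i].
\]
We call $x$ \emph{feasible} if
\begin{equation}\label{eq:cover}
\sum_i b_{ri}x_i\ \ge\ D_r\qquad\text{for every rival } r.
\end{equation}

\begin{lemma}\label{lem:cover}
If there is a loyal voter, then $\OPT$ is the minimum of $A(x)$ over all feasible $x$. A feasible $x$ can be converted in polynomial time into a solution of cost at most $A(x)$.
\end{lemma}

\begin{proof}
Given a solution, let $x_i$ count the voters of $T_i$ whose original path to the root contains a redirected arc. The solution costs at least $A(x)$. Only the counted voters can change their ballots, and each counted voter of $T_i$ raises $\score(c^\star)-\score(r)$ by at most $b_{ri}$. Hence $x$ is feasible.

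Conversely, given a feasible $x$, redirect the arcs attaining each $A_i(x_i)$ to a loyal voter. At least $x_i$ voters of $T_i$ are cut off and receive the ballot $\{c^\star\}$. Each of them raises the difference by exactly $b_{ri}\ge0$, so $c^\star$ wins.
\end{proof}

\section{Hardness Results}

We reduce from \textsc{Clique}, which asks whether a simple graph $H$ has $\kappa$ pairwise adjacent vertices. It is $\Wone$-hard with parameter $\kappa$~\cite{DF}. We write $[j]=\{1,\dots,j\}$.

\begin{theorem}\label{thm:hard}
Fix $0<\eps<1$. Given a separated instance of \ccra\ and a parameter $k$, it is $\Wone$-hard to distinguish $\OPT\le k$ from $\OPT>(2-\eps)k$, even when
\begin{enumerate}
\item every arc has cost one,
\item every delegation path has length at most one, and
\item exactly one active voter approves $c^\star$.
\end{enumerate}
Hence, unless $\FPT=\Wone$, these instances have no $(2-\eps)$-approximation in polynomial time, nor in time $f(\OPT)N^{O(1)}$ for any computable $f$.
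\end{theorem}

The core of the proof is a set system. Its elements will become delegating voters. Each of its sets will become a rival, namely one that the voters in that set do \emph{not} approve.

\begin{lemma}\label{lem:sets}
Fix an integer $s\ge1$. Given a graph $H$ and an integer $\kappa\ge2$, let $k=2s^2\kappa$. In time $f(\kappa)|V(H)|^{O(s)}$, for a computable $f$, one can construct a set $\Lambda$ and a family $\calF\ni\emptyset$ of subsets of $\Lambda$ with the following properties.
\begin{enumerate}
\item[(a)] If $H$ has a $\kappa$-clique, then some $Y\subseteq\Lambda$ of size $k$ has $|Y\cap F|\le 3k/s$ for all $F\in\calF$.
\item[(b)] Otherwise, every $Y\subseteq\Lambda$ of size at most $2k$ is contained in some $F\in\calF$.
\end{enumerate}
\end{lemma}

\begin{proof}
We encode a tuple of $\kappa$ vertices by $k$ labels, each about as long as the name of one vertex. We cannot afford a separate set in $\calF$ for each tuple that fails to be a clique. Instead, the code lets us group the tuples with a given $i$-th vertex into polynomially many classes, each of which can be recognized label by label.

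\medskip\noindent\textbf{The code.}
Let $\F$ be a prime field of order $q$, where $k+\kappa^2\le q\le 2(k+\kappa^2)$. Choose a set $\calP\subseteq\F$ of $k$ \emph{points}, and $\kappa^2$ distinct \emph{poles} $\pi(i,j)\in\F\setminus\calP$ for $i,j\in[\kappa]$. Let $h\ge1$ be the least integer with $q^{\kappa^\kappa h}\ge|V(H)|$, and let
\[
\Omega=[\kappa]^\kappa\times[h].
\]
For $\omega\in\Omega$ and $i\in[\kappa]$, let $\omega_i$ denote the $i$-th entry of $\omega$. Add isolated vertices to $H$ until it has $\nu=q^{|\Omega|}$ vertices. This creates no $\kappa$-clique and multiplies the number of vertices by at most $q^{\kappa^\kappa}$. Identify the vertices with the functions $\Omega\to\F$.

The set of \emph{labels} is $\Lambda=\calP\times\F^\Omega$. For a tuple $u=(u_1,\dots,u_\kappa)$ of vertices, repetitions allowed, and for $\omega\in\Omega$, define
\[
\Phi^u_\omega(X)=\sum_{i=1}^{\kappa}\frac{u_i(\omega)}{X-\pi(i,\omega_i)}.
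\]
The \emph{codeword} of $u$ is the following set of $k$ labels:
\[
W(u)=\bigl\{\bigl(p,(\Phi^u_\omega(p))_{\omega\in\Omega}\bigr):p\in\calP\bigr\}.
\]

\medskip\noindent\textbf{Sketches.}
For $i\in[\kappa]$, an \emph{$i$-line} is a set of $\kappa$ elements of $\Omega$ that differ only in the $i$-th entry. There are $|\Omega|/\kappa$ such lines. For an $i$-line $\ell$ and $j\in[\kappa]\setminus\{i\}$, let $\ell_j$ be the common $j$-th entry of its elements. An \emph{$i$-sketch} of a vertex $v$ assigns to each $i$-line $\ell$ a rational function
\[
\Psi_\ell(X)=\sum_{\omega\in\ell}\frac{v(\omega)}{X-\pi(i,\omega_i)}
+\sum_{j\in[\kappa]\setminus\{i\}}\frac{\beta_{\ell,j}}{X-\pi(j,\ell_j)},
\]
with arbitrary coefficients $\beta_{\ell,j}\in\F$. Each vertex has $q^{(\kappa-1)|\Omega|/\kappa}\le\nu$ different $i$-sketches. A label $(p,\sigma)$ \emph{matches} the sketch if $\sum_{\omega\in\ell}\sigma(\omega)=\Psi_\ell(p)$ for every $i$-line $\ell$.

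\begin{claim}\label{clm:sketch}
Let $u$ be a tuple and let $i\in[\kappa]$. Some $i$-sketch of $u_i$ is matched by all labels of $W(u)$. Every $i$-sketch of a vertex $v\ne u_i$ is matched by fewer than $2\kappa$ labels of $W(u)$.
\end{claim}

\begin{proof}
Put $\Psi^u_\ell=\sum_{\omega\in\ell}\Phi^u_\omega$. This is the $i$-sketch of $u_i$ with $\beta_{\ell,j}=\sum_{\omega\in\ell}u_j(\omega)$, and all labels of $W(u)$ match it.

Now let $\Psi$ be an $i$-sketch of $v\ne u_i$. Choose an $i$-line $\ell$ on which $v$ and $u_i$ differ. Then $\Psi_\ell-\Psi^u_\ell$ is a linear combination of $2\kappa-1$ fractions $1/(X-\pi)$ with distinct poles $\pi$, and some coefficient is nonzero. Clearing denominators gives a polynomial of degree at most $2\kappa-2$. It is not the zero polynomial, since it does not vanish at a pole whose coefficient is nonzero. If the label of $W(u)$ at a point $p$ matches $\Psi$, then $p$ is a root of this polynomial.
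\end{proof}

\noindent\textbf{The family.}
Let $a=2k/s$, which is an integer. We use two kinds of sets.
\begin{itemize}
\item Choose $i<j$ in $[\kappa]$, non-adjacent vertices $v$ and $w$ (possibly equal), an $i$-sketch of $v$, and a $j$-sketch of $w$. The labels that match both sketches form a \emph{non-edge set}.
\item Choose $J\subseteq\Omega$ with $|J|\le4^k$ and $Z\subseteq\calP\times\F^J$ with $|Z|\le2k$. The set
\[
\{(p,\sigma)\in\Lambda:(p,\sigma|_J)\in Z\}
\]
is a \emph{projection set}, provided that it contains fewer than $a$ labels of every codeword.
\end{itemize}
Let $\calF$ consist of all unions of one projection set and at most $s$ non-edge sets. Taking $Z=\emptyset$ shows that $\emptyset\in\calF$.

There are at most $\kappa^2\nu^4$ non-edge sets. Since $|\Omega|\le\log_2\nu$, there are at most $(1+\log_2\nu)^{4^k}\le f_1(\kappa)\nu$ choices of $J$, for a computable $f_1$. For each $J$, the number of choices of $Z$ is bounded by a function of $\kappa$. The condition on codewords involves only the $\kappa|J|$ field elements $u_i(\omega)$ with $\omega\in J$, so it can be tested by trying at most $q^{\kappa4^k}$ possibilities. Hence $\calF$ can be listed within the stated time.

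\medskip\noindent\textbf{Proof of (a).}
Let $u$ list the vertices of a clique, and let $Y=W(u)$. Consider a non-edge set defined by $i,j,v,w$. Since $u_i$ and $u_j$ are adjacent, $v\ne u_i$ or $w\ne u_j$. By Claim~\ref{clm:sketch}, the set contains fewer than $2\kappa$ labels of $Y$. A projection set contains fewer than $a$. So every $F\in\calF$ has $|Y\cap F|\le a+2\kappa s=3k/s$.

\medskip\noindent\textbf{Proof of (b).}
Suppose that $H$ has no $\kappa$-clique. Every tuple $u$ then has non-adjacent entries $u_i,u_j$ with $i<j$. By Claim~\ref{clm:sketch}, every codeword is therefore contained in a non-edge set.

Let $|Y|\le2k$. As long as some codeword contains at least $a$ of the remaining labels of $Y$, remove those labels. This happens at most $2k/a=s$ times, so at most $s$ non-edge sets cover the removed labels. Let $Y'$ be what remains. It suffices to find a projection set containing $Y'$.

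Say that a set of labels \emph{fails at} $\omega$ if no tuple $u$ satisfies $\sigma(\omega)=\Phi^u_\omega(p)$ for all its members $(p,\sigma)$. The function $\Phi^u_\omega$ depends only on $u_1(\omega),\dots,u_\kappa(\omega)$, and these values can be chosen independently for different $\omega$. Thus a set that fails nowhere is contained in a codeword. It follows that every $a$-element subset of $Y'$ fails somewhere. Choose one failing coordinate for each such subset, and let $J$ be the set of chosen coordinates. Then $|J|\le2^{|Y'|}\le4^k$. Put $Z=\{(p,\sigma|_J):(p,\sigma)\in Y'\}$.

The set defined by $J$ and $Z$ contains $Y'$. Suppose that it contained $a$ labels of some $W(u)$. These have distinct points, so $Y'$ would have $a$ distinct labels that agree with $W(u)$ on all of $J$. That subset would fail at no coordinate of $J$, contrary to the choice of $J$. Hence $J$ and $Z$ define a projection set.
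\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $s>3/\eps$ and apply Lemma~\ref{lem:sets} to $(H,\kappa)$. Let $D=2k-3k/s$, an integer greater than $(2-\eps)k$, and let $U=2|\Lambda|+2k$. Build the following election with unit costs.
\begin{itemize}
\item The candidates are $c^\star$ and a rival $r_F$ for each $F\in\calF$.
\item For each $y\in\Lambda$, there is an active voter with ballot $\{r_F:y\notin F\}$, and one passive voter $v_y$ who delegates to that voter.
\item For each $F$, we add active voters with ballot $\{r_F\}$ until $r_F$ has score $U$.
\item There is one loyal voter, who has $U-D$ direct delegators.
\end{itemize}
The instance is separated and satisfies conditions 1--3. Its size is polynomial in $|\Lambda|+|\calF|+k$, and every rival has $D_r=D$. By Lemma~\ref{lem:cover}, $\OPT$ is the least size of a set $Y\subseteq\Lambda$ with
\begin{equation}\label{eq:gain}
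2|Y|-|Y\cap F|\ \ge\ D\qquad\text{for all }F\in\calF.
\end{equation}

If $H$ has a $\kappa$-clique, the set from Lemma~\ref{lem:sets}(a) satisfies~\eqref{eq:gain}, so $\OPT\le k$. Suppose that $H$ has none, and let $Y$ satisfy~\eqref{eq:gain}. Either $|Y|>2k$, or some $F$ contains $Y$, in which case~\eqref{eq:gain} gives $|Y|\ge D$. Thus $\OPT\ge D>(2-\eps)k$.

An approximation algorithm as in the last sentence of the theorem would decide \textsc{Clique} in fixed-parameter time. Run it for $\max_{j\le k}f(j)\cdot N^{O(1)}$ steps, and accept exactly if it returns a solution of cost at most $(2-\eps)k$.
\end{proof}

The construction also applies without delegations. In \emph{approval bribery}~\cite{FHH}, we rewrite as few ballots as possible so that $c^\star$ becomes a winner, with ties allowed. If the strongest rival leads by $D>0$ points, then at least $D/2$ bribes are needed. Moreover, at least $D$ voters do not approve $c^\star$, and changing any $D$ of their ballots to $\{c^\star\}$ succeeds. This trivial $2$-approximation is best possible.

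\begin{corollary}\label{cor:bribery}
Unless $\FPT=\Wone$, unit-price approval bribery with ties allowed has no polynomial-time $(2-\eps)$-approximation for any fixed $0<\eps<1$.
\end{corollary}

\begin{proof}
Take $\Lambda,\calF,k,D,U$ as above, and create $2k+1$ copies of each rival $r_F$. For each $y\in\Lambda$, create a voter who approves all copies of the rivals $r_F$ with $y\notin F$. Add voters with singleton ballots so that each copy has score $U$ and $c^\star$ has score $U-D$. If $H$ has a $\kappa$-clique, then $k$ bribes suffice by Lemma~\ref{lem:sets}(a).

Otherwise, consider a successful bribery of at most $2k$ voters. Some $F$ contains the labels of all bribed label voters, and some copy of $r_F$ has none of its singleton voters bribed. This copy loses no points, while $c^\star$ gains at most one point per bribe. So at least $D>(2-\eps)k$ voters are bribed.
\end{proof}

We next show what happens without separation. Both reductions are of a standard kind; compare the first with those of~\cite{BCLN}.

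\begin{theorem}\label{thm:boundary}
Fix $0<\eps<1$. With unit costs, it is $\NP$-hard to approximate \ccra
\begin{enumerate}
\item within $(1-\eps)\ln m$, on instances with a loyal voter;
\item within $n^{1-\eps}$, on general instances, even when $d=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, \textsc{Set Cover} with $m'$ elements is $\NP$-hard to approximate within $(1-\delta)\ln m'$ for every $\delta>0$~\cite{DS}. Make the elements rivals, and create one loyal voter. For each set $S$, create an active voter with ballot $S\cup\{c^\star\}$ and one delegator. Add active voters with singleton ballots until each rival ties with $c^\star$. Now~\eqref{eq:cover} is exactly the given covering problem, and $m=m'+1$.

For the second part, let $s_1,\dots,s_p$ be positive integers, given in unary, with sum $hB$, where $h\ge2$. It is $\NP$-hard to decide whether they can be split into $h$ groups of sum $B$~\cite{GJ}. Let $W=(hB)^c$ for a large constant $c$, and let $U=h+hWB$. The candidates are $c^\star,z,r_1,\dots,r_h$. For each $j\in[h]$, create an active voter with ballot $\{c^\star,r_j\}$. Add active voters with singleton ballots so that exactly $U-1$ active voters approve $z$ and exactly $U-1-WB$ approve each $r_j$. For each $i\in[p]$, create a star of $Ws_i$ passive voters. Its leaves delegate to its centre, and its centre delegates to an active voter who approves $z$.

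If a split exists, redirect each centre to the voter with ballot $\{c^\star,r_j\}$, where $j$ is its group. Then $c^\star$ has score $U$ and every rival has score $U-1$, so $\OPT\le p\le hB$.

Suppose that no split exists. The score of $c^\star$ can never exceed $U$. So in any solution, no passive voter approves $z$, and at most $WB$ passive voters approve each $r_j$. Group the stars by the rival $r_j$ that their centre finally approves. Some group contains at least $W(B+1)$ voters, so at least $W$ of its leaves were redirected. Thus $\OPT\ge W$. The gap is at least $(hB)^{c-1}$, and $n=O((hB)^{c+2})$. For large $c$, the gap exceeds $n^{1-\eps}$.
\end{proof}

\section{Algorithmic Results}

We now give the algorithms for separated instances. All of them are deterministic.

\paragraph{Preprocessing.}
Apply Lemma~\ref{lem:cover} and discard the trees of loyal voters, whose coefficients are zero. Every remaining coefficient is $b_{ri}=1+\mathbf 1[r\in S_i]$.

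It is convenient to work a little more generally. A \emph{program} has, for each coordinate $i$, an explicitly listed finite \emph{menu} $X_i\subseteq\mathbb Z_{\ge0}$ containing $0$, and a non-decreasing cost function $A_i\colon X_i\to\mathbb Z_{\ge0}$ with $A_i(0)=0$. The task is to minimize $A(x)$ over $x\in\prod_iX_i$ subject to constraints of the form~\eqref{eq:cover}, with all $b_{ri}\in\{1,2\}$.

We will fix a coordinate at a value, require $x\ge g$ for a given vector $g$, or \emph{cap} a menu at $\gamma$ by deleting its options of cost above $\gamma$. After subtracting the committed amounts from the options, costs, and demands, each operation again yields a program.

Increasing a feasible vector keeps it feasible. So we can test whether a feasible vector exists, and whether one of cost zero exists, by testing the largest candidate vector. We assume that the input has $0<\OPT<\infty$, and we discard guesses that lead to infeasible programs. We write $z_+=\max\{z,0\}$, and $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

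\subsection{Polynomial-Time Algorithm}

\begin{theorem}\label{thm:two}
\ccra\ on separated instances has a polynomial-time $2$-approximation.
\end{theorem}

The algorithm buys votes in order of their marginal price. Let $\hat A_i$ be the lower convex envelope of the points $(s,A_i(s))$, $s\in X_i$. It is piecewise linear with non-negative slopes. Its breakpoints, including both ends, are options at which it equals $A_i$.

Sort the segments of all envelopes by slope. Start from the zero vector and process the segments in this order, each time moving the corresponding coordinate to the right end of the segment. We call the resulting sequence of vectors the \emph{greedy chain}. It ends at the largest vector of the program.

\begin{lemma}\label{lem:chain}
For each $g$ on the greedy chain there is a $\lambda\ge0$ with the following property. For $o\in\prod_iX_i$, put $P=\sum_i(g_i-o_i)_+$ and $Q=\sum_i(o_i-g_i)_+$. Then
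\[
A(g)-A(o)\le\lambda(P-Q),\qquad A(g\vee o)-A(o)\le\lambda P,\qquad \lambda Q\le A(o).
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the slope of the last processed segment, or $0$ if there is none. The slopes of $\hat A_i$ are at most $\lambda$ to the left of $g_i$ and at least $\lambda$ to its right. Therefore
\[
A_i(o_i)-A_i(g_i)\ \ge\ \lambda(o_i-g_i)\qquad\text{for every }i.
\]
The three claims follow by summing over all $i$, over those with $g_i>o_i$, and over those with $o_i>g_i$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
First consider any program, a feasible vector $o$, and an infeasible vector $g$ on the greedy chain. For a constraint $r$ that $g$ violates,
\[
0<\sum_ib_{ri}(o_i-g_i)\le2Q-P.
\]
So $P-Q<Q$, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:infeasible}
A(g)\le A(o)+\lambda Q\le2A(o).
\end{equation}

The algorithm tries every coordinate $i$ and option $s\in X_i$. It fixes $x_i=s$, caps the other menus at $\gamma=A_i(s)$, and takes the first feasible vector on the greedy chain of the remaining program. It returns the cheapest solution found.

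Consider the trial in which $(i,s)$ is the most expensive entry of an optimal vector. The remaining program has a feasible vector of cost $\OPT-\gamma$. If its zero vector is feasible, we pay $\gamma\le\OPT$. Otherwise, the last infeasible vector on its chain costs at most $2(\OPT-\gamma)$ by~\eqref{eq:infeasible}, and the next step adds at most $\gamma$. With the fixed entry, the total is at most $2\,\OPT$.
\end{proof}

\begin{remark}\label{rem:log}
A loyal voter alone allows a polynomial-time $O(\log(nm))$-approximation. Give each pair $(i,s)$ the price $A_i(s)$. For a set $O$ of pairs, let $x_i(O)$ be the largest $s$ with $(i,s)\in O$, or $0$ if there is none. The function
$\sum_{r:D_r>0}\min\{D_r,\sum_ib_{ri}x_i(O)\}$
is monotone, submodular, integer-valued, zero on $\emptyset$, and at most $m(n+1)$. By Wolsey's theorem~\cite{Wol}, the greedy algorithm reaches its maximum at a price within a factor $1+\ln(m(n+1))$ of the least possible. Lemma~\ref{lem:cover} then gives the claim.
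\end{remark}

\subsection{Parameterized and Quasi-Polynomial Algorithms}

\begin{theorem}\label{thm:scheme}
For $0<\eps\le1/2$, \ccra\ on separated instances has a $(1+\eps)$-approximation with running time
\[
(\tau/\eps)^{O(\eps^{-2}\log(d/\eps))}\cdot N^{O(1)},\qquad\text{where }\tau=\min\{t,\eps^{-d}\}.
\]
\end{theorem}

The proof has three steps. We first handle programs in which every option is cheap, then add the expensive options by guessing, and finally show that only $O(d/\eps)$ rivals need individual attention. In the three lemmas, $1/\eps$ is a positive integer. For a program with $M\ge1$ constraints, put
\[
L=(4/\eps)\lceil\log_2(M+1)\rceil .
\]

In the first step, different coordinates may carry very different numbers of votes, and the constraints must hold exactly. We deal with this by rounding in order of decreasing size while keeping a surplus in every prefix.

\begin{lemma}\label{lem:round}
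Suppose that a program with $M$ constraints is feasible, has optimum $\OPT'$, and has no option of cost above $\gamma>0$. Then a feasible vector of cost at most $(1+2\eps)\OPT'+3L\gamma$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let the program have $t'$ coordinates. By linear programming, minimize $\sum_i\hat A_i(y_i)$ over real $y_i\in[0,\max X_i]$ subject to the constraints. The value is at most $\OPT'$.

Write $y_i=l_i+p_iw_i$, where $l_i$ and $l_i+w_i$ are consecutive breakpoints and $p_i\in[0,1]$. If $X_i=\{0\}$, take $l_i=w_i=p_i=0$. With $c_i=A_i(l_i+w_i)-A_i(l_i)\in[0,\gamma]$, we have $\hat A_i(y_i)=A_i(l_i)+p_ic_i$. Renumber so that $w_1\ge\dots\ge w_{t'}$, and put $w_{t'+1}=0$.

We will output $x_i=l_i+z_iw_i$, for bits $z_i$ that satisfy
\begin{equation}\label{eq:prefix}
Z_r(j):=\sum_{i\le j}b_{ri}(z_i-p_i)\ge0\qquad\text{for all $r$ and $j$.}
\end{equation}
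Such an $x$ is feasible, because summation by parts gives
\[
\sum_ib_{ri}(x_i-y_i)=\sum_j(w_j-w_{j+1})Z_r(j)\ge0.
\]

\medskip\noindent\textbf{Buying a surplus.}
Let $h$ be the first index with $\sum_{i\le h}(1-p_i)\ge L$, or $h=t'$ if there is none. Set $z_i=1$ for $i\le h$. This exceeds the fractional cost of these coordinates by at most $(L+1)\gamma$. Condition~\eqref{eq:prefix} holds for $j\le h$. If $h<t'$, then also $Z_r(h)\ge L$ for every $r$.

\medskip\noindent\textbf{Keeping the surplus.}
Number the constraints $1,\dots,M$, and let $\theta=\eps/4$. For $i>h$, define
\[
u_{ri}=\theta b_{ri}(p_i-z_i)\quad(r\in[M]),\qquad
u_{0i}=\theta\,\frac{c_i}{\gamma}\bigl(z_i-(1+2\eps)p_i\bigr).
\]
These numbers lie in $[-1,1]$, where $\psi(u):=1+u+u^2\ge e^u$.

Suppose that $z_i=1$ with probability $p'=\min\{1,(1+\eps)p_i\}$. We claim that $\mathbb E\,\psi(u_{ri})\le1$ for $0\le r\le M$. If $p'=1$, then $u_{ri}\in[-1,0]$, and the claim is immediate. Otherwise, $u_{ri}=\pm\alpha(z_i-\xi)$ with $0\le\alpha\le\eps/2$ and $0\le\xi\le2p'$, and $\mathbb E\,u_{ri}=-\alpha\eps p_i$. The claim then follows from
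\[
\mathbb E\,u_{ri}^2=\alpha^2(p'-2p'\xi+\xi^2)\le\alpha^2p'\le\alpha\eps p_i.
\]

Consequently, we can choose $z_{h+1},z_{h+2},\dots$ in turn so that the potential
\[
\sum_{r=0}^{M}\ \prod_{h<i\le j}\psi(u_{ri})
\]
never increases with $j$. It is a rational number of polynomial bit length, so we can find each bit by trying both values. The potential starts at $M+1$. Hence, for all $0\le r\le M$ and $j>h$,
\[
\sum_{h<i\le j}u_{ri}\le\ln(M+1)\le\theta L.
\]
For $r\ge1$, this gives $Z_r(j)\ge Z_r(h)-L\ge0$, which proves~\eqref{eq:prefix}. For $r=0$, it gives $\sum_{i>h}c_iz_i\le(1+2\eps)\sum_{i>h}c_ip_i+L\gamma$. In total, $A(x)\le(1+2\eps)\OPT'+(2L+1)\gamma$.
\end{proof}

The next two lemmas use the power of two $B$ with $\OPT\le B<2\,\OPT$. There are polynomially many possible values, and we try them all.

\begin{lemma}\label{lem:guess}
A program with $t'$ coordinates and $M$ constraints can be approximated within $1+8\eps$ in time $\bigl(2e(t'+1)/\eps\bigr)^{L/\eps}$ times a polynomial.
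\end{lemma}

\begin{proof}
Let $o$ be an optimal vector. In this proof $\OPT$ denotes its cost, which we may assume to be positive. Put $K=L/\eps$ and $\gamma=B/K$. Call $i$ \emph{expensive} if $A_i(o_i)>\gamma$. There are at most $K$ expensive coordinates, and we guess them in at most $(t'+1)^K$ ways.

For each of them, we also guess $\mu_i=\lceil A_i(o_i)/(\eps\gamma)\rceil$. These positive integers sum to at most $K/\eps+K\le2K/\eps$. They are determined by their partial sums, which form a subset of $[2K/\eps]$ of size at most $K$. So there are at most $(2e/\eps)^K$ possibilities.

Fix each expensive coordinate at its largest option of cost at most $\mu_i\eps\gamma$. For the correct guess, this option is at least $o_i$ and costs at most $(1+\eps)A_i(o_i)$. Cap the other menus at $\gamma$. The remaining entries of $o$ are feasible for the remaining program, so Lemma~\ref{lem:round} gives a total cost of at most
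\[
(1+2\eps)\OPT+3L\gamma=(1+2\eps)\OPT+3\eps B\le(1+8\eps)\OPT.\qedhere
\]
\end{proof}

It remains to reduce the number of constraints. Consider the program of a separated instance with more than $2d/\eps$ rivals. For a vector $g$, let
\[
\rho_r=D_r-\sum_{i:\,r\in S_i}g_i.
\]
Let $R$ consist of the $2d/\eps$ rivals with the largest $\rho_r$, breaking ties arbitrarily, and let $\rho=\max_{r\notin R}\rho_r$. The \emph{restriction at $g$} requires
\[
x\ge g,\qquad \sum_ib_{ri}x_i\ge D_r\quad(r\in R),\qquad \sum_ix_i\ge\rho.
\]
It has $2d/\eps+1$ covering constraints.

\begin{lemma}\label{lem:few}
Every solution of a restriction is feasible for the original program. In polynomial time, one can list vectors $g$ such that one of their restrictions has a solution of cost at most $(1+4\eps)\OPT$.
\end{lemma}

\begin{proof}
If $x$ solves the restriction at $g$ and $r\notin R$, then $\sum_ib_{ri}x_i\ge\rho+\sum_{i:r\in S_i}g_i\ge D_r$. This proves the first statement.

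For the second, cap all menus at $\eps B$ and list the greedy chain of the capped program. Let $g^{\max}$ be its last vector. The restrictions themselves use the uncapped menus. Let $o$ be an optimal vector of the original program, and put
\[
I=\{i:A_i(o_i)>\eps B\},\qquad o'=o\wedge g^{\max}.
\]
Then $|I|\le1/\eps$. The vector $o'$ belongs to the capped menus and agrees with $o$ outside $I$. For $g$ on the chain and $i\in I$, we have $g_i\le o'_i\le o_i$. Therefore
\[
\Delta(g):=A(g\vee o)-A(o)=A(g\vee o')-A(o').
\]

Along the chain, $\Delta$ starts at zero and grows by at most $\eps B$ per step. Let $g$ be the first vector with $\Delta(g)\ge\eps B$, or $g=g^{\max}$ if there is none. The vector $y=g\vee o$ costs at most $\OPT+2\eps B\le(1+4\eps)\OPT$. It satisfies $y\ge g$ and the constraints in $R$. We must show that $\sum_iy_i\ge\rho$.

Put $P=\sum_i(g_i-o'_i)_+$ and $Q=\sum_i(o'_i-g_i)_+$, so that $\sum_iy_i=\sum_io_i+P$. We claim that
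\begin{equation}\label{eq:PQ}
P\ge\eps Q.
\end{equation}
If $g=g^{\max}$, then $Q=0$. Otherwise, Lemma~\ref{lem:chain} gives $\lambda P\ge\Delta(g)\ge\eps B\ge\eps A(o')\ge\eps\lambda Q$. Here $\lambda>0$ because $B>0$, and~\eqref{eq:PQ} follows.

Suppose that $\sum_iy_i<\rho$. Then at least $2d/\eps+1$ rivals have $\rho_r>\sum_io_i+P$. The ballots $S_i$ with $i\in I$ contain at most $d/\eps$ rivals in total. So more than $d/\eps$ of these rivals lie in no such ballot. For each of them, feasibility of $o$ gives
\[
\sum_io_i+P<\rho_r\le\sum_io_i+\sum_{i:\,r\in S_i}(o'_i-g_i)_+.
\]
Cancel $\sum_io_i$ and sum over these rivals. Each $i$ is counted at most $d$ times, so $(d/\eps)P<dQ$. This contradicts~\eqref{eq:PQ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
We apply the lemmas with accuracy $\delta=1/\lceil44/\eps\rceil$. If there are at most $2d/\delta$ rivals, we keep the original program, with $g=0$ and with $R$ the set of all rivals. Otherwise, we process each restriction listed by Lemma~\ref{lem:few}. After subtracting $g$, we have a program with at most $2d/\delta+1$ constraints.

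Coordinates with the same set $S_i\cap R$ have the same coefficients. Merge each such class into one coordinate, whose cost at $s$ is the least cost of obtaining a total of at least $s$ from the class. Totals are at most $n$, so the usual knapsack recurrence computes these costs, and choices attaining them, in polynomial time. Merging preserves the optimum. The number of coordinates is now at most $t$, and also at most
\[
\sum_{j\le d}\binom{2d/\delta}{j}\le(2e/\delta)^d.
\]

Apply Lemma~\ref{lem:guess}, add $g$ back, and return the cheapest solution found. Its cost is at most $(1+8\delta)(1+4\delta)\OPT\le(1+\eps)\OPT$. Since $\eps\le1/2$, we have $2e/\delta=\eps^{-O(1)}$. So the base in Lemma~\ref{lem:guess} is $(\tau/\eps)^{O(1)}$, and the exponent is $O(\eps^{-2}\log(d/\eps))$.
\end{proof}

Using first $\tau\le t$ and $t,d\le N$, and then $\tau\le\eps^{-d}$, we obtain the following.

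\begin{corollary}\label{cor:scheme}
For every fixed $\eps>0$, \ccra\ on separated instances has a $(1+\eps)$-approximation that runs in time $N^{O(\log N)}$ and also in time $2^{O(d\log 2d)}N^{O(1)}$. Hence approximating it within $1+\eps$ is not $\NP$-hard unless $\NP\subseteq\mathsf{DTIME}(N^{O(\log N)})$.
\end{corollary}

In particular, the $\NP$-hard instances with $d=3$ of \cite[Theorem~2]{AIJMT} have an efficient polynomial-time approximation scheme. Since $d\le m$, the dependence on $m$ for fixed $\eps$ also drops from the doubly exponential bound behind \cite[Corollary~1]{AIJMT} to $2^{O(m\log m)}$.

\section{Outlook}

With single delegations and a separated preferred candidate, a polynomial-time controller must overpay by a factor arbitrarily close to two in the worst case, unless $\FPT=\Wone$, and never needs to overpay by more. This protection disappears when ballots are short or quasi-polynomial time is available. Several questions remain.
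(1) Our lower bound excludes polynomial time, but it does not show that the exponent $\log N$ in Corollary~\ref{cor:scheme} is necessary.
(2) We do not know whether the factor $2-\eps$ is $\mathsf{W}[2]$-hard, as the exact problem is~\cite{AIJMT}.
(3) Lemma~\ref{lem:cover} does not apply when voters have several delegates, or when new arcs must follow a social network. The approximation thresholds of these models may be quite different.

\end{document}
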